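\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Approximately non-negative wave functions and real Boltzmann machines for twisted topological states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}

We ask whether positive wave functions can approximate topological states that are believed to have an intrinsic sign problem. Suppose that the sign of a real wave function is given by a local, gauge-invariant quadratic form, evaluated on a solution of local linear equations modulo $2$. We prove that a constant-depth local circuit with $O(\log(1/\delta))$ ancilla qubits per site reduces the total weight of the negative amplitudes to at most $\delta$, independently of the system size. For this class of states, the dependence on $\delta$ is optimal in the worst case. The class contains ground states of the double semion model, of all Dijkgraaf-Witten theories with cocycle values $\pm1$, of the three-dimensional toric code with fermionic charges, and of the doubled Ising model. For all but the last, the transformed state on $N$ sites is approximated with fidelity $1-1/\poly(N)$ by a local Boltzmann machine with real parameters and $O(\log^2N)$ units per site.

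\end{abstract}

\section{Introduction}

Boltzmann machines were introduced as an ansatz for quantum many-body states by Carleo and Troyer \cite{CT17}. Huang and Moore \cite{HM21} proved that every local tensor network state is a limit of local Boltzmann machines with real weights and complex fields. They also showed that an obstruction to exact representation can disappear once small errors are allowed: a chiral $p$-wave superconductor is approximated by a fermionic network whose connections have logarithmic length.

If the fields are real as well, a Boltzmann machine is a classical Ising model, and its amplitudes are positive. Signs depend on the basis, so the natural question is which phases of matter contain a state that such a machine can describe. Fisher asked whether there is a gapped ground state that no local circuit makes non-negative, and Freedman conjectured that the double semion state is an example (see Ref. \cite{Has16}). Hastings \cite{Has16} proved that no commuting projector Hamiltonian in this phase with local topological order is stoquastic. Obstructions to stoquastic Hamiltonians were later derived, under physical assumptions, from the thermal Hall conductance \cite{RK17} and from topological spins \cite{SGR20}. In the other direction, Torlai et al. \cite{TCF+20} searched numerically for circuits that improve the signs of a wave function. Shackleton \cite{Sha25} showed that twisted quantum doubles have a sign-free stochastic series expansion, but the unitary that removes the signs of their wave functions in that work is non-local.

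These results suggest that twisted topological phases are out of reach of any positive ansatz. We show that this is not so at the accuracy considered in Ref. \cite{HM21}.
\begin{itemize}
\item For every real state with a \emph{quadratic sign} (Definition \ref{def}) of bounded width and radius, we construct a constant-depth local circuit with $O(m)$ ancilla qubits per site, after which the negative amplitudes have total weight at most $2^{-m}$. The bound does not depend on the system size, and its exponential rate cannot be improved in general.
\item We verify the hypothesis for the double semion and doubled Ising models, for real stabilizer models including one with emergent fermions in three dimensions, and for twisted gauge theories with a time-reversal symmetry of a specified form. Except in the Ising case, we approximate the transformed state by a local real Boltzmann machine with $O(m^2)$ units per site.
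\end{itemize}
In particular, the double semion phase contains states with fixed local dimension whose fidelity with a non-negative state exceeds $99\%$ at every system size. Logarithmically many qubits per site give fidelity $1-1/\poly(N)$. We obtain neither exact non-negativity nor a stoquastic Hamiltonian, so there is no conflict with the results above or with the exact form of Freedman's conjecture. What fails is its robust form, in which the distance to non-negative states is bounded below independently of the local dimension.

\section{Real Boltzmann machines}

A Boltzmann machine has visible units $v$ and hidden units $h$, each taking values in $\{0,1\}$, and an energy $E(v,h)$ that is a polynomial of degree at most two. Its (unnormalized) state is
\begin{equation}
\sum_{v,h}e^{-E(v,h)}|v\rangle.
\end{equation}
The parameters of the machine are the nonzero coefficients of $E$. We call the machine \emph{real} if all of them are real.

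By a lattice we mean a connected graph of bounded degree with $N$ sites and the shortest path metric. A machine is \emph{local} if its units are placed on sites and only units at bounded distance interact. Each site carries finitely many spins, and $x$ labels the computational basis. A variable that belongs to an edge is stored at one of its endpoints. Spins that are not qubits are encoded in binary when they serve as visible units.

A circuit consists of layers of gates with disjoint supports. A gate may act on everything at the sites in its support, including ancilla qubits, which start in $|0\rangle$. As in Ref. \cite{Has16}, the \emph{range} of a circuit is its depth times the largest diameter of a gate. Circuits of constant range do not change the phase. Indeed, let $|\psi\rangle$ be the unique ground state of a gapped local Hamiltonian $H$, and let $P_z$ project onto the states in which the ancillas at site $z$ are not all $0$. Then $U|\psi,0\rangle$ is the unique ground state of $U(H+\sum_zP_z)U^\dag$. The bounds on its gap, interaction range, and interaction strength do not depend on the number of ancillas.

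The \emph{negative weight} of a normalized real state $|\Psi\rangle$ is
\begin{equation}
\nu(\Psi)=\sum_{v:\,\Psi(v)<0}\Psi(v)^2.
\end{equation}
Thus, the average sign of the amplitudes under the Born distribution is $1-2\nu$. Deleting the negative amplitudes and normalizing gives the \emph{positive part} $|\phi\rangle$ of $|\Psi\rangle$, and $|\langle\phi|\Psi\rangle|^2=1-\nu$. A choice of overall sign always achieves $\nu\le1/2$. Our goal is to make $\nu$ small uniformly in $N$.

\section{Quadratic signs}

The sign of a topological state is usually not a product of local factors. It often becomes one after auxiliary bits are found by solving linear equations. We take this property as a definition.

\begin{definition} \label{def}
Let $I,J$ be index sets whose elements are placed on sites, with at most $w$ elements of each set per site. A real state $|\psi\rangle=\sum_x\psi(x)|x\rangle$ has a \emph{quadratic sign} of width $w$ and radius $r\ge1$ if for every $x$ there are a matrix $D_x\in\mathbb F_2^{I\times J}$, a vector $\alpha_x\in\mathbb F_2^I$, and a quadratic form $f_x(s)=\sum_{j\le k}f_{x,jk}s_js_k$ over $\mathbb F_2$ with the following properties.
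\begin{enumerate}
\item[(i)] Every coefficient of $D_x,\alpha_x,f_x$ depends only on the spins within distance $r$ of its first index. A coefficient with two indices vanishes unless they are within distance $r$.
\item[(ii)] If $\psi(x)\neq0$, then $D_xs=\alpha_x$ has a solution $s\in\mathbb F_2^J$, and $\sgn\psi(x)=(-1)^{f_x(s)}$.
\item[(iii)] (Gauge invariance.) If $\psi(x)\neq0$, then $f_x(t+\kappa)=f_x(t)$ for all $t\in\mathbb F_2^J$ and $\kappa\in\ker D_x$.
\end{enumerate}
\end{definition}

Linear forms are included by writing $s_j$ as $s_j^2$. The solution $s$ may depend on $x$ in a completely non-local way. Nothing is assumed about the moduli $|\psi(x)|$ or about a spectral gap.

\begin{theorem} \label{main}
Let $|\psi\rangle$ be a normalized real state with a quadratic sign of width $w\ge1$ and radius $r$. For every odd $m$, there is a circuit $U$ with $O(wm)$ ancilla qubits per site such that $|\Psi\rangle=U|\psi,0\rangle$ is real and
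\begin{equation}
\nu(\Psi)=2^{-m}.
\end{equation}
The depth and range of $U$ are bounded in terms of $r$ and the degree of the lattice only.
\end{theorem}

\begin{proof}
The idea is as follows. A local circuit cannot find $s$. It can, however, prepare a state in which each amplitude is a sum over a line through $s$, in a vector space over a large field. We arrange that the summand is $(-1)^{f_x(s)}$ times an additive character of the line. The sum of a character is non-negative, and the only term missing from our sum is the point $s$ itself.

\emph{The field.} Let $F$ be the field with $q=2^m$ elements and $F^*=F\setminus\{0\}$. Let $\chi(c)=(-1)^{\Tr c}$, where $\Tr c=c+c^2+c^4+\cdots+c^{q/2}\in\mathbb F_2$. Then
\begin{equation} \label{char}
\chi(c+c')=\chi(c)\chi(c'),\quad\chi(c^2)=\chi(c),\quad\chi(1)=-1,\quad\sum_{c\in F}\chi(cc')=q\,[c'=0].
\end{equation}
Here $[\cdots]$ is $1$ if the enclosed statement holds and $0$ otherwise, and $\chi(1)=-1$ uses that $m$ is odd. Squaring is an additive bijection of $F$. A \emph{register} is a set of $m$ qubits with basis labeled by $F$. Its Fourier transform is the real unitary $|c\rangle\mapsto q^{-1/2}\sum_{c'}\chi(cc')|c'\rangle$.

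We let $D_x$ act on $F^J$, and regard $f_x$ as a homogeneous quadratic polynomial on $F^J$ with the same coefficients.

\emph{The circuit.} We add one register for each site $z$, each edge $zz'$ (oriented arbitrarily), each $i\in I$, and each $j\in J$. If $u$ is a function on sites, $u_i$ and $u_j$ denote its values at the positions of $i$ and $j$. The circuit has four steps.
\begin{enumerate}
\item Prepare register $z$ in the uniform superposition of $u_z\in F^*$, and register $j$ in the uniform superposition of $t_j\in F$.
\item Apply the phase $\chi(f_x(t))=\prod_{j\le k}\chi(f_{x,jk}t_jt_k)$.
\item Add the following values to the registers $zz'$ and $i$, respectively:
\begin{equation} \label{ga}
g_{zz'}=u_z/u_{z'},\qquad a_i=(D_xt+\alpha_x)_i/u_i.
\end{equation}
\item Replace $t_j$ by $u_jt_j$. Then Fourier transform all registers $z$ and $j$.
\end{enumerate}
An operation that would multiply or divide by $0$ is defined to be the identity. Steps 1 and 4 are on-site. By (i), each of steps 2 and 3 is a product of commuting gates, one for each site, supported in balls of radius $r$. These gates fit into a bounded number of layers. This proves the claims about the ancillas, depth, and range.

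The spins act only as controls, so $|\Psi\rangle=\sum_x\psi(x)|x\rangle|\tau_x\rangle$ with normalized $|\tau_x\rangle$. Let $p_z$ and $b_j$ label the final values of the registers $z$ and $j$. Then
\begin{equation} \label{amp}
\tau_x(g,a,p,b)=C\sum_{u,t}\chi\Big(f_x(t)+\sum_zp_zu_z+\sum_jb_ju_jt_j\Big),
\end{equation}
where $C=(q-1)^{-N/2}q^{-|J|-N/2}$, and the sum is over the pairs $u\in(F^*)^N$, $t\in F^J$ that satisfy Eq. (\ref{ga}).

\emph{The amplitudes.} Fix $x$ with $\psi(x)\ne0$, drop the subscript $x$, and let $s$ be as in (ii). Let $B(t,t')=f(t+t')+f(t)+f(t')$, which is a symmetric bilinear form over $F$. Let $K$ be the kernel of $D$ in $F^J$. We claim that
\begin{equation} \label{inv}
f(\kappa)=0,\quad B(t,\kappa)=0\quad\text{for all }\kappa\in K,~t\in F^J.
\end{equation}
For binary vectors this follows from (iii). Since $D$ is binary, $K$ has a basis of binary vectors $\kappa_l$. The general case follows from bilinearity and from $f(\sum_lc_l\kappa_l)=\sum_lc_l^2f(\kappa_l)+\sum_{l<l'}c_lc_{l'}B(\kappa_l,\kappa_{l'})$.

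Fix a site $o$. The sum (\ref{amp}) is empty unless
\begin{equation} \label{c1}
g_{zz'}=\gamma_z/\gamma_{z'}\quad\text{for some }\gamma\in(F^*)^N\text{ with }\gamma_o=1.
\end{equation}
Because the lattice is connected, $\gamma$ is unique, and the possible values of $u$ are $u=c\gamma$ with $c\in F^*$. For each $c$, we substitute $t=s+cy$ with $y\in F^J$. Since $Ds=\alpha$, the second equation in (\ref{ga}) becomes
\begin{equation} \label{c2}
(Dy)_i=\gamma_ia_i\quad\text{for all }i\in I,
\end{equation}
which does not involve $c$. The argument of $\chi$ in Eq. (\ref{amp}) becomes $f(s)+cX+c^2Y$, where
\begin{equation} \label{XY}
X=B(s,y)+\sum_zp_z\gamma_z+\sum_jb_j\gamma_js_j,\qquad Y=f(y)+\sum_jb_j\gamma_jy_j.
\end{equation}

The solutions of Eq. (\ref{c2}), if there are any, form a coset of $K$. By Eq. (\ref{inv}), adding $\kappa\in K$ to $y$ leaves $X$ unchanged and adds $\sum_jb_j\gamma_j\kappa_j$ to $Y$. As $c\neq0$, the sum over the coset vanishes unless
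\begin{equation} \label{c3}
\sum_jb_j\gamma_j\kappa_j=0\quad\text{for all }\kappa\in K.
\end{equation}
Call $(g,a,b)$ \emph{admissible} if Eqs. (\ref{c1}), (\ref{c3}) hold and Eq. (\ref{c2}) has a solution. The amplitude is zero for all other triples. For an admissible triple, $X$ and $Y$ do not depend on the choice of $y$ or of $s$. By Eq. (\ref{char}), $\chi(f(s))=(-1)^{f(s)}=\sgn\psi(x)$ and
\begin{equation}
\sum_{c\in F^*}\chi(cX+c^2Y)=\sum_{c\in F^*}\chi\big(c^2(X^2+Y)\big)=q\,[X^2=Y]-1.
\end{equation}
Therefore, for admissible triples,
\begin{equation} \label{final}
\Psi(x,g,a,p,b)=C\,|K|\,|\psi(x)|\,\big(q\,[X^2=Y]-1\big).
\end{equation}

\emph{The negative weight.} Fix all labels except $p_o$. Neither admissibility nor $Y$ depends on $p_o$, while $X^2$ takes every value in $F$ exactly once as $p_o$ varies. Hence, the nonzero amplitudes fall into groups of size $q$, and each group is a positive multiple of $(q-1,-1,\ldots,-1)$ up to order. The negative entries carry the fraction
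\begin{equation}
\frac{q-1}{(q-1)^2+(q-1)}=\frac1q
\end{equation}
of the weight of every group. This gives $\nu(\Psi)=2^{-m}$.
\end{proof}

The site $o$ and the solution $s$ appear only in the analysis. The unitary $U$ is translationally invariant if the lattice, its edge orientations, and the data $D_x,\alpha_x,f_x$ are.

A convenient source of quadratic signs is a \emph{walker}. It follows a fixed walk $z_1,\ldots,z_T$ on the lattice and has a memory with values in a finite set $\Theta$, initially $\theta_0$. At time $n$, it updates its memory by a rule $\theta_n=M_{n,x}(\theta_{n-1})$ that depends only on the spins within distance $r$ of $z_n$.

\begin{lemma} \label{walk}
Suppose that the walk visits each site at most $k$ times and that $\theta_T$ determines $\sgn\psi(x)$ whenever $\psi(x)\ne0$. Then $|\psi\rangle$ has a quadratic sign of width $k|\Theta|$ and radius $r$, with every $D_x$ invertible.
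\end{lemma}

\begin{proof}
For each $n\ge1$ and $\theta\in\Theta$, place at $z_n$ an unknown $s_{n,\theta}$ and the equation
\begin{equation}
s_{n,\theta}=\sum_{\theta':\,M_{n,x}(\theta')=\theta}s_{n-1,\theta'},
\end{equation}
where $s_{0,\theta}$ is the constant $[\theta=\theta_0]$. The system is triangular with unit diagonal, and its solution is $s_{n,\theta}=[\theta=\theta_n]$. Let $f$ be the sum of $s_{T,\theta}$ over the values $\theta$ that indicate a negative sign. Conditions (i) and (ii) hold by construction, and (iii) holds because the kernel is zero.
\end{proof}

A depth-first traversal of a spanning tree visits every site a bounded number of times. A walker that follows it and remembers every spin gives

\begin{corollary} \label{all}
Let $|\psi\rangle$ be any real state with one qubit per site, and let $0<\delta<1/2$. A circuit of constant range with $O(2^N\log(1/\delta))$ ancilla qubits per site maps it to a real state with negative weight at most $\delta$.
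\end{corollary}

This cost is impractical. The point of the corollary is that a lower bound on the negative weight attainable from a real state has to depend on the local dimension.

Theorem \ref{main} is optimal in the following sense. At constant range, some states of width $3$ require $\Omega(\log(1/\delta))$ ancillas per site and cannot be made exactly non-negative.

\begin{proposition} \label{opt}
Let $|\psi\rangle$ be the totally antisymmetric state of three qutrits at sites $z_1,z_2,z_3$. It has a quadratic sign of width $3$ and radius $1$. Suppose that these sites are more than $4R$ apart, that each site has at most $n$ ancilla qubits, and that each ball of radius $R$ has at most $V$ sites. Then for every circuit $U$ of range $R$ and every normalized non-negative state $|\phi\rangle$,
\begin{equation}
1-|\langle\phi|U|\psi,0\rangle|^2\ge2^{-4nV}/576.
\end{equation}
\end{proposition}

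\begin{proof}
The first two qutrits determine the sign. A walker carries the first to the second along a shortest path, so Lemma \ref{walk} gives the first claim.

Let $A_l$ be the ball of radius $R$ around $z_l$. Write $U=U_1U_2U_3W$, where $U_l$ consists of the gates in the forward light cone of $z_l$ and is supported in $A_l$. The circuit $W$ does not touch the qutrits, and the backward light cones of $A_1$ and $A_2$ are disjoint. Hence, the reduced state of $U|\psi,0\rangle$ on $A_1A_2$ is
\begin{equation}
\rho=(U_1\otimes U_2)\Big(\frac{1-\mathrm{SWAP}}6\otimes\rho_1\otimes\rho_2\Big)(U_1\otimes U_2)^\dag,
\end{equation}
where the first factor is the state of two qutrits and $\rho_l$ is a state of the ancillas in $A_l$. The partial transpose of $(1-\mathrm{SWAP})/6$ has eigenvalues $1/6$ and $-1/3$. Thus, the largest and smallest eigenvalues of the partial transpose $\rho^\Gamma$ on $A_2$ are $\mu/6$ and $-\mu/3$, where $\mu=\|\rho_1\|\|\rho_2\|\ge2^{-2nV}$.

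Let $\tilde\rho$ be the reduced state of $|\phi\rangle$ on $A_1A_2$. The symmetric matrix $\tilde\rho^\Gamma$ has non-negative entries. By the Perron-Frobenius theorem, the sum of its largest and smallest eigenvalues is non-negative. For $\rho^\Gamma$ this sum is $-\mu/6$, so Weyl's inequality gives $\|\rho^\Gamma-\tilde\rho^\Gamma\|\ge\mu/12$. Partial transposition preserves the Frobenius norm, and therefore
\begin{equation}
\mu/12\le\|\rho-\tilde\rho\|_2\le\|\rho-\tilde\rho\|_1\le2\sqrt{1-|\langle\phi|U|\psi,0\rangle|^2}.\qedhere
\end{equation}
\end{proof}

\section{Neural network states}

The condition $X^2=Y$ in Eq. (\ref{final}) is global, but hidden units can check it locally.

\begin{theorem} \label{bm}
In Theorem \ref{main}, let $w$, $r$, and the original local dimension be bounded. Suppose that the moduli $|\psi(x)|$ are given by a local tensor network with one tensor per site, non-negative entries, and bounded bond dimension. Suppose also that $D_x$ has the same rank for all $x$ with $\psi(x)\ne0$. Then the positive part of $|\Psi\rangle$ is approximated arbitrarily well by a local real Boltzmann machine with $O(m^2)$ units and parameters per site.
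\end{theorem}

\begin{proof}
Let $k$ be the rank. As $|K|=q^{|J|-k}$ is constant, Eq. (\ref{final}) shows that the positive part is proportional to
\begin{equation} \label{pos}
|\psi(x)|\times[(g,a,b)\text{ is admissible and }X^2=Y].
\end{equation}
Adding the energies of two machines with the same visible units and disjoint hidden units multiplies their amplitudes. We may therefore treat the two factors separately.

Every probability distribution on $n$ bits is a limit of marginals of real Boltzmann machines with $2^n+1$ hidden units \cite{LB08}. We apply this result to each tensor, after normalizing it, and make the bond indices hidden, as in Ref. \cite{HM21}. This gives the first factor with $O(1)$ units per site.

For the second factor, note that Eq. (\ref{c3}) says that $(\gamma_jb_j)_{j\in J}$ is in the image of $D_x^T$. Introduce hidden variables $\gamma\in F^N$, $s\in\mathbb F_2^J$, $y\in F^J$, and $\ell\in F^I$, subject to the local constraints
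\begin{equation}
\begin{gathered}
\gamma_o=1,\quad\gamma_z\neq0,\quad\gamma_z=g_{zz'}\gamma_{z'},\\
D_xs=\alpha_x,\quad(D_xy)_i=\gamma_ia_i,\quad(D_x^T\ell)_j=\gamma_jb_j.
\end{gathered}
\end{equation}
By Eq. (\ref{XY}), $X$ and $Y$ are sums of local terms, which we assign to sites. Choose a spanning tree rooted at $o$. At each site, add two hidden field elements, constrained to equal the terms at that site plus the corresponding elements at its children. At the root these are $X$ and $Y$, and we impose $X^2=Y$. For $\psi(x)\ne0$, the number of hidden configurations that satisfy all constraints is the second factor in Eq. (\ref{pos}) times the constant $2^{|J|-k}q^{|J|-k}q^{|I|-k}$.

The constraints at a site involve $O(1)$ additions and multiplications in $F$. They are checked by a Boolean circuit with $O(m^2)$ AND and NOT gates. Give each gate a hidden unit $h$ for its output. Assign the energy $3h+h_1h_2-2hh_1-2hh_2$ to an AND gate with inputs $h_1,h_2$, the energy $(h+h_1-1)^2$ to a NOT gate with input $h_1$, and the energy $1-h$ to the final output at each site. Every term is zero if its condition holds and at least $1$ otherwise. Multiply the total energy by $\lambda$. As $\lambda\to\infty$, the amplitude of this machine converges to the number of satisfying hidden configurations.
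\end{proof}

\section{Topological states}

We now apply these results to four families of ground states. All lattices have bounded degree.

(a) \emph{Double semion model} \cite{LW05, LG12}. Qubits sit on the edges of a triangulated sphere. The allowed configurations are $x_{zz'}=s_z+s_{z'}$ with $s_z\in\mathbb F_2$, and they form loops on the dual lattice. The amplitude is proportional to $(-1)^{\text{number of loops}}$.

(b) \emph{Dijkgraaf-Witten theories} \cite{DW90, HWW13}. Fix a finite group $G$ and a $(d+1)$-cocycle $\omega$ whose values are roots of unity. Triangulate a closed, connected, oriented $d$-manifold and order its sites. The state is
\begin{equation} \label{dw}
|\psi\rangle\propto\sum_{h\in G^N:\,h_o=1}~\prod_{z_0<\cdots<z_d}\omega(h_{z_0},x_{z_0z_1},\ldots,x_{z_{d-1}z_d})^{\pm1}\,|x\rangle,\qquad x_{zz'}=h_z^{-1}h_{z'}.
\end{equation}
The product is over $d$-simplices, and the exponent is the orientation. We assume time-reversal symmetry in the form $\bar\omega=\omega\circ\iota$, where $\iota$ is an automorphism of $G$ with $\iota^2=1$, applied to every argument. This covers every cocycle with values $\pm1$, and every theory stacked with its complex conjugate.

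(c) \emph{Real stabilizer models}. Let $S_j$ be commuting Hermitian Pauli operators with real matrix elements and supports of bounded diameter, with a bounded number per site. The state is any nonzero vector $\prod_j(1+S_j)|x_0\rangle$, normalized, where $x_0$ is a basis configuration. These vectors span the ground space. An example is the three-dimensional toric code with fermionic charges \cite{LW03, CK19}. It has the ground state $\sum_s(-1)^{\int s\cup\mathrm ds}|\mathrm ds\rangle$, where $s$ runs over binary $1$-cochains.

(d) \emph{Doubled Ising model}. This is the string-net state \cite{LW05} of the Ising category on a trivalent lattice on the sphere. Its anyons are those of a gauged chiral $p$-wave superconductor \cite{Kit06} stacked with its mirror image. The $\sigma$ edges form disjoint loops, on which fermion lines may end. We call these ends legs. In the standard gauge, the amplitude is evaluated by the following rules. Fermion lines reconnect freely, and a closed one has value $1$. Two consecutive legs on the same side of a $\sigma$ loop may be joined and detached. Exchanging consecutive legs on opposite sides gives $-1$. An empty $\sigma$ loop has value $\sqrt2$ if it has no legs and $0$ if it has one.

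\begin{theorem} \label{top}
Let $|\psi\rangle$ be one of the states (a)--(d), and let $0<\delta<1/2$. A circuit of constant depth and range with $O(\log(1/\delta))$ ancilla qubits per site maps $|\psi\rangle$ to a real state $|\Psi\rangle$ with $\nu(\Psi)\le\delta$. In cases (a)--(c), there is a local real Boltzmann machine with $O(\log^2(1/\delta))$ units and parameters per site whose normalized state $|\varphi\rangle$ satisfies $|\langle\varphi|\Psi\rangle|^2\ge1-2\delta$. All implied constants are independent of $N$ and $\delta$.
\end{theorem}

\begin{proof}
Let $m$ be the smallest odd integer with $2^{-m}\le\delta$. It suffices to verify the hypotheses of Theorem \ref{main} with bounded $w$ and $r$, and those of Theorem \ref{bm} in cases (a)--(c).

(a) The equations are $s_z+s_{z'}=x_{zz'}$. Consider the union of the dual cells with $s_z=1$. A component bounded by $k$ loops has Euler characteristic $2-k$, and every loop bounds exactly one component. Hence, the number of loops is congruent modulo $2$ to
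\begin{equation}
\sum_zs_z+\sum_{\text{edges}}s_zs_{z'}+\sum_{\text{triangles}}s_zs_{z'}s_{z''}.
\end{equation}
On solutions, $s_zs_{z'}=s_z(1+x_{zz'})$ and $s_zs_{z'}s_{z''}=s_z(1+x_{zz'})(1+x_{zz''})$. These substitutions give a linear form $f_x$ that satisfies (i) and (ii). The only nonzero vector in the kernel is the all-ones vector. The two solutions describe the same loops, so $f_x$ vanishes on it, and (iii) follows by linearity. The matrix $D_x$ does not depend on $x$. Finally, $|\psi(x)|$ is proportional to the number of solutions of the local equations, which is a non-negative tensor network.

(b) Suppose first that $\omega=\pm1$. A walker traverses a spanning tree from $o$. It remembers $h_z$ at its current site and a running product. When it first reaches a site, it multiplies the product by the factors in Eq. (\ref{dw}) whose first vertex is that site. Lemma \ref{walk} applies with $|\Theta|=2|G|$.

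In general, we have $\psi(\iota x)=\overline{\psi(x)}$, and we first make the state real by a circuit of constant range. Add a qubit $\eta_z$ in the state $|+\rangle$ at each site, and apply $\iota^{\eta_z}$ to the spins stored there. Record $\eta_z+\eta_{z'}$ in a new qubit on each edge. Then apply $|\eta_z\rangle\mapsto(|0\rangle+(-1)^{\eta_z}i|1\rangle)/\sqrt2$, and let $n_z$ be the final value of this qubit. The edge qubits determine $\eta$ up to a global flip, and the two choices contribute complex conjugate amplitudes. For consistent edge qubits and spin configuration $x'$, the new amplitude is thus proportional to
\begin{equation} \label{re}
\operatorname{Re}\Big(\psi(\iota^\eta x')\prod_z\big((-1)^{\eta_z}i\big)^{n_z}\Big),\qquad\eta_o=0.
\end{equation}
The walker now also remembers $\eta_z$, so that it can read $\iota^\eta x'$ near its position. It accumulates the phase in Eq. (\ref{re}), which lies in a fixed finite group. Lemma \ref{walk} applies again.

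In both cases $D_x$ is invertible. For the moduli, put $h_z$, $\eta_z$, and the successive values of the memory on the bonds of a tensor network. The tensors check that these are consistent with the physical indices, and the tensor at the end of the walk also contributes the absolute value of the real part of the accumulated phase. All entries are non-negative, and the bond dimension is bounded.

(c) Write $S_j=\pm\mathsf X^{d_j}\mathsf Z^{e_j}$ with binary vectors $d_j,e_j$, and let $D$ have columns $d_j$. Moving all Pauli $\mathsf Z$ operators to the right gives
\begin{equation}
\prod_jS_j^{t_j}|x_0\rangle=(-1)^{f(t)}|x_0+Dt\rangle,
\end{equation}
where $f$ is a quadratic form whose off-diagonal coefficients are $e_j\cdot d_k$. These vanish unless $S_j$ and $S_k$ overlap. The operator on the left fixes $|\psi\rangle$, so $\psi(x_0+Dt)=(-1)^{f(t)}\psi(x_0)$ for every $t$. Moreover, $\psi(x_0)>0$, and all other amplitudes vanish. This proves (ii), with $\alpha_x=x+x_0$, and (iii). The hypotheses of Theorem \ref{bm} hold as in (a).

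(d) Remove the $\sigma$ loops one at a time, starting with innermost ones. The rules show that the amplitude is nonzero exactly when every loop has an even number of legs on each side. Each loop then contributes the sign $(-1)^n$, where $n$ is the number of legs on its right that are preceded by an odd number of legs on its left.

Place an unknown bit on each side of each edge. At every vertex on a $\sigma$ loop, require the bit on each side to change if a leg is attached on that side and to stay the same otherwise. These equations are local, and they are solvable whenever the amplitude is nonzero. Traverse a loop, and let $s_k,s'_k$ be the bits to the left and right of its $k$th edge. On solutions,
\begin{equation} \label{ising}
n\equiv\sum_ks_k(s'_k+s'_{k+1})=\sum_ks_ks'_k+\sum_ks_ks'_{k+1}\pmod2.
\end{equation}
Let $f_x$ be the sum of these quadratic forms over all loops. Its terms do not depend on the direction of traversal. Indeed, $s_ks'_k$ is the product of the two bits of an edge, and $s_ks'_{k+1}$ is the product of the bits that lie on the left when one approaches a vertex along each of its two $\sigma$ edges. Hence, (i) and (ii) hold. The kernel is generated by flipping all bits on one side of one loop and by flipping bits on the other edges, which occur in neither the equations nor $f_x$. None of these flips changes the form in Eq. (\ref{ising}), for any values of the bits. This proves (iii).
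\end{proof}

Taking $\delta=1/\poly(N)$ gives the bounds in the abstract. One can also keep the local dimension fixed and let the range grow.

\begin{corollary} \label{range}
Let $|\psi\rangle$ be the state (a), or the state (b) with $d=2$ and $\omega=\pm1$. Suppose that the lattice is divided into connected blocks, each with at least $R^2$ sites, diameter $O(R)$, and $O(1)$ neighboring blocks. For sufficiently large $R$, a circuit of range $O(R)$ with one ancilla qubit per site achieves negative weight $2^{-\Omega(R^2)}$.
\end{corollary}

\begin{proof}
Treat the blocks as sites. A walker remembers a running sign and the value of $s_z$ or $h_z$ at one marked site of its current block. Together with the nearby spins, this value determines $s$ or $h$ on that block and its neighbors, and hence the factors that the block contributes to the sign. The memory does not grow with $R$, so Lemma \ref{walk} gives bounded width. Theorem \ref{main} needs $O(m)$ ancillas per block, and we may take $m=\Omega(R^2)$.
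\end{proof}

On a regular lattice of linear size $L$, range $O(\sqrt{\log L})$ therefore makes the double semion state non-negative up to an error $1/\poly(L)$.

Our construction starts from a real state and says nothing about chiral phases. The lower bound in Proposition \ref{opt} concerns the worst case, and we have not proved one for the models (a)--(d). For the doubled Fibonacci state, we obtain only the exponential cost of Corollary \ref{all}. We leave open whether polylogarithmically many ancillas per site suffice for every real gapped ground state.

\section*{Notes}

Several ingredients of the proof of Theorem \ref{main} have well-known relatives. Storing a minus sign in the Fourier basis of an ancilla is a standard device in the study of stoquastic Hamiltonians \cite{JGL10}. Recording only the ratios $u_z/u_{z'}$ is the lattice Higgs mechanism \cite{FS79}, and it resembles Kilian's randomization \cite{Kil88}. Restricting a polynomial to a random line is familiar from random self-reductions \cite{BF90}. The conversion of a branching program into a linear system in Lemma \ref{walk} is standard, and it is used in a similar spirit for randomizing polynomials \cite{IK00}.

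\end{document}
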